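# Checking partial guillotine patterns: a square-root bound for interval merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Enumerative methods for cutting stock problems add and remove items one at a time, and repeatedly ask whether one more item would leave the pattern guillotine. We study the cost of these updates and tests on patterns with at most $n$ items. We first consider checkers that, like the algorithm of Ben Messaoud, Chu and Espinouse, justify each rejection by merging projections of items. For every such checker we prove, with no complexity assumption, that the product of the amortized costs of an update and a test is $\Omega(n)$. This holds even for shelf patterns whose items are removed in backtracking order. We then give a deterministic checker of this kind that attains the whole trade-off, up to polylogarithmic factors, on arbitrary guillotine patterns. In particular, both operations can be done in $\sqrt n\,\log^{O(1)}n$ amortized time. For checkers that are not based on merging, we prove only a reduction from online matrix–vector multiplication.

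*Keywords:* Cutting stock; Guillotine pattern; Lower bound; Dynamic data structure

## 1. Introduction

Machines that cut glass, wood or metal often make only edge-to-edge cuts, so a method that generates layouts must recognize those that can be produced in this way. Ben Messaoud, Chu and Espinouse [2] characterized guillotine patterns through the projections of their items. They derived an $O(n^2)$ algorithm, BMCE, whose basic operation is the merging of two overlapping intervals. They asked for a faster algorithm, with a specific use in mind: checking *partial* patterns inside an implicit enumeration.

In that setting consecutive patterns differ by one item, and two operations are needed:

- An *update* inserts an item when the search advances, or deletes one when it backtracks.
- A *test* decides whether a candidate item, at a given position, would leave the pattern guillotine.

The earlier algorithms known to us process the whole pattern at each test. One might hope to do much better, since a union of intervals on a line can be maintained in logarithmic time.

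This paper determines how far interval merging can go. If a checker justifies its rejections by merging, its amortized costs satisfy $T_{\rm up}T_{\rm test}=\Omega(n)$, however many merged intervals it keeps (Theorem 1). Conversely, for every integer $U$ between $1$ and $n$, there is such a checker with amortized running times $T_{\rm up}=\tilde O(n/U)$ and $T_{\rm test}=\tilde O(U)$, where $\tilde O$ hides powers of $\log n$ (Theorem 4). The number of cutting stages is unrestricted. The algorithm must therefore skip long sequences of cuts, and this is the main difficulty.

Theorem 1 concerns a class of algorithms. Outside this class, a deterministic checker with polynomial set-up time and a polynomially smaller product would multiply Boolean matrices online in truly subcubic time (Theorem 2). We present this as a reduction, not as an impossibility result. Several related hardness hypotheses have recently been refuted [1], and no theorem below assumes one.

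Section 2 defines the problem and the merging model. Section 3 proves the lower bound. Section 4 solves a closure problem on four counters, from which Section 5 builds the algorithm.

## 2. Definitions and notations

Item $k$ is the open rectangle $(\alpha_k,\alpha_k+w_k)\times(\beta_k,\beta_k+h_k)$. A *pattern* is a finite set of pairwise disjoint items. It is *guillotine* if successive horizontal and vertical edge-to-edge cuts, meeting no item, isolate every item. The *horizontal projection* of a set of items is the union of their intervals $(\alpha_k,\alpha_k+w_k)$, and the set *covers* the points of this union. Vertical projections are defined likewise.

**Definition 1.** A *block* is a nonempty set of items each of whose two projections is a single interval. Two blocks with a common item have a block as their union, so the maximal blocks partition the pattern. They are called *zones*.

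We use the characterization of [2] in the following form.

**Lemma 1.** *A pattern is guillotine if and only if it has no block with at least two items.*

**Proof.** No cut can separate the items of a block. If there is no such block, every subpattern with at least two items has a disconnected projection and hence admits a cut. Induction finishes the proof. □

**Definition 2.** A *checker* stores a guillotine pattern $P$. An update deletes an item, or inserts one that keeps $P$ guillotine. A test receives a candidate $k$ disjoint from the items of $P$ and decides whether $P\cup\{k\}$ is guillotine. There are at most $n$ items at any time, including the candidate.

The checker has *amortized costs* $T_{\rm up},T_{\rm test}\ge1$ if, from any initial pattern, $r$ updates and $r'$ tests cost at most $T_0+rT_{\rm up}+r'T_{\rm test}$. The set-up cost $T_0$ depends only on $n$.

**Definition 3.** A *horizontal record* is a set of items whose horizontal projection is one interval. Single items are available as records. A *merge* forms the union of two available records whose intervals intersect. Vertical records are treated likewise.

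A *merging checker* may reject $k$ only after forming a horizontal record $R$ and a vertical record $R'$, both contained in $P\cup\{k\}$, such that $R\cup R'$ has at least two items, the same horizontal projection as $R$, and the same vertical projection as $R'$.

These two records certify a block. BMCE is a merging checker, because it rejects when both lists of segments of a subpattern have merged into single segments. The model is in the spirit of Fredman's semigroup model for range queries [8]. Our lower bound counts only merges. Storage, reuse of old records, all other computation and all acceptances are free.

Our upper bounds count all operations of a random access machine. A record is stored as an interval and two pointers. We use dynamic range trees [13]: in fixed dimension, $n$ points can be maintained under insertions and deletions in polylogarithmic time per operation, with *range queries* that count the points in an axis-parallel box or return one with an extreme coordinate.

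A *dyadic interval* of level $\ell$ is a set $\{j2^\ell,\dots,(j+1)2^\ell-1\}$. Every subinterval of $\{0,\dots,N\}$ splits into $O(\log N)$ dyadic intervals.

## 3. A lower bound for interval merging

Let $M$ be a $p\times q$ Boolean matrix. Put $s=p+1$ and $o_t=(t-1)s$. We stack groups of shelves, from bottom to top, in the order
$$L_1,\dots,L_p,\;G,\;H_1,\dots,H_p .$$
Each group has $q$ shelves of height 1. Group $H_j$ also has a top shelf of height 2, with vertical extent $(y_j,y_j+2)$. The items are as follows.

- Shelf $t$ of $L_j$ holds the *lower plug* $(j,t)$, with horizontal projection $(o_t+j+M_{jt},\;o_t+s+1)$.
- Shelf $t$ of $H_j$ holds the *upper plug* $(j,t)$, with horizontal projection $(o_t,\;o_t+j+1)$.
- Shelf $t$ of $G$ is empty or holds a *switch*, with horizontal projection $(o_t,\;o_t+s+1)$.
- The top shelf of $H_j$ holds the *link* $(-j,1)\times(y_j+1,y_j+2)$ and the *post* $(qs,qs+1)\times(y_j,y_j+2)$.

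Plugs have height 1, and a switch may have any height up to 1. The plugs and the switch with index $t$ form *column* $t$. Whichever switches are present, the resulting pattern $P$ is a shelf pattern, hence guillotine.

For $1\le i\le p$, let $\ell_i$ be the ordinate of the bottom of $L_i$, and define the candidate
$$k_i=(-i,-i+1)\times(\ell_i,\;y_i+1).$$
It is disjoint from all items of $P$. Together they number at most $2pq+q+2p+1\le6pq$. Let $E_i$ consist of $k_i$ and the items of $L_i,\dots,L_p,G,H_1,\dots,H_i$.

**Lemma 2.**

1. *Every block of $P\cup\{k_i\}$ with at least two items lies in $E_i$ and has horizontal projection $(-i,qs+1)$.*
2. *Apart from the switch of column $t$, the only item of $E_i$ covering $o_t+i$ is the upper plug $(i,t)$. Apart from that switch, the only item of $E_i$ that can cover $o_t+i+1$ is the lower plug $(i,t)$, and it does so exactly when $M_{it}=0$.*
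3. *$P\cup\{k_i\}$ is guillotine if and only if some column $t$ has $M_{it}=1$ and no switch.*

**Proof.** Since $P$ is guillotine, a block with at least two items contains $k_i$. The horizontal lines at $\ell_i$ and $y_i+2$ meet no item, so the block lies in $E_i$. Within $E_i$, the horizontal projection of $k_i$ meets only that of the link of $H_i$. The vertical projection of this link meets only that of the post of $H_i$. The block thus contains both $k_i$ and this post, which proves assertion 1.

The points $o_t+i$ and $o_t+i+1$ lie in $[o_t+1,o_t+s]$, so only items of column $t$ can cover them. The upper plugs in $E_i$ have $j\le i$ and the lower plugs have $j\ge i$. Assertion 2 follows from their endpoints.

If some column has $M_{it}=1$ and no switch, assertions 1 and 2 exclude any block with two or more items. Otherwise, in every column $t$, the two plugs $(i,t)$ or the switch cover $(o_t,o_t+s+1)$. These intervals and the link of $H_i$ cover $(-i,qs+1)$. Vertically, $k_i$ and the post of $H_i$ cover $(\ell_i,y_i+2)$. Hence $E_i$ is a block. □

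**Example 1.** Take $p=q=1$, $M=0$ and no switch. The plugs are $(1,3)\times(0,1)$ and $(0,2)\times(2,3)$. The link is $(-1,1)\times(4,5)$, the post is $(2,3)\times(3,5)$, and the candidate is $(-1,0)\times(0,4)$. These five items form a block. If $M=1$, the lower plug begins at $x=2$, and the cuts $x=2$, $y=4$, $x=0$ isolate the candidate.

**Theorem 1.** *Every merging checker satisfies $T_{\rm up}T_{\rm test}=\Omega(n)$, whatever its set-up cost. This holds even if $P$ is always a shelf pattern, each deletion removes the most recently inserted remaining item, and the operations are known in advance.*

**Proof.** Let $q\ge4$ be even. Put $M_{jt}=0$ for odd $t$ and $M_{jt}=1$ for even $t$, and start with no switch. In round $r=1,2,\dots$, insert a switch of height $1/r$ in each even column, test $k_1,\dots,k_p$, and delete the switches in reverse order. A round has $q$ updates and $p$ tests.

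By Lemma 2, each $k_i$ is rejected, and this requires a horizontal record $R\subseteq E_i$ with interval $(-i,qs+1)$. Consider $R$ and all the records used to form it. Call one of them *long* if its interval has length greater than $4s$, and *short* otherwise. The record $R$ is long and single items are short. Every point covered by $R$ is therefore covered by a short record that is one of the two operands of a long record. Each long record accounts in this way for a length of at most $8s$. So there are at least $q/8$ long records.

The interval of a long record contains the pair $\{o_t+i,o_t+i+1\}$ for three consecutive integers $t$. Since it lies in $(-i,qs+1)$, these integers belong to $\{0,\dots,q\}$. They include an odd and an even column. By assertion 2 of Lemma 2, the record contains both plugs $(i,t)$ of the odd column and the current switch of the even column.

Having an item in $L_i$ and an item in $H_i$, the record lies in no $E_{i'}$ with $i'\ne i$. Its switch belongs to just one round. Long records counted for different tests are thus distinct, and each round accounts for at least $pq/8$ merges. Letting the number of rounds grow gives
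$$qT_{\rm up}+pT_{\rm test}\ge pq/8\qquad\text{whenever }6pq\le n .$$

Let $p$ be the least integer above $16T_{\rm up}$, and $q$ the least even integer above $16T_{\rm test}$. The inequality fails for these values. Consequently $n<6pq\le 6\cdot17\cdot18\,T_{\rm up}T_{\rm test}$. □

The same patterns give information about other checkers. In *online matrix–vector multiplication* [10], a $K\times K$ Boolean matrix is given first. Then $K$ vectors arrive, and each Boolean product must be returned before the next vector is seen. Encoding a matrix by geometric objects and a vector by updates follows the scheme of Dallant and Iacono [5], which builds on Pătraşcu [12].

**Theorem 2.** *Suppose that a deterministic checker has polynomial set-up time and amortized times $O(n^a)$ per update and $O(n^b)$ per test, where $a,b\ge0$ and $a+b<1$. Then online matrix–vector multiplication can be solved in $O(K^{3-\delta})$ time for some $\delta>0$.*

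**Proof.** Let the set-up time be $O(n^c)$ with $c\ge1$. Put $\varepsilon=(1-a-b)/2$, $m=K^{1/c}$, $p=\lceil m^{a+\varepsilon}\rceil$ and $q=\lceil m^{b+\varepsilon}\rceil$. Divide the matrix into $O(K^2/m)$ submatrices of size $p\times q$, padding with zeros. Setting up one pattern for each takes $O(K^3/m)$ time in total.

Given a vector, update each pattern so that its switches, of height 1, occupy exactly the columns where the vector is zero. By Lemma 2, the $p$ tests return the product for that submatrix. This takes $O(qm^a+pm^b)=O(m^{1-\varepsilon})$ amortized time. The total is $O(K^3m^{-\varepsilon})$. □

## 4. Closure of four counters

Our algorithm shrinks a window around the candidate. Whether its left side can advance depends on its bottom and top sides, and similarly for the other three. This section studies that process abstractly.

A *system of size $m$* has four counters, indexed modulo 4, with values in $\{0,\dots,m\}$. The range of each counter is partitioned into intervals called *slabs*. There are at most $m$ *rules*. A rule of counter $i$ is a triple $(u,v,h)$, with *thresholds* $u,v$ and *head* $h$. It is *enabled* in a state $z=(z_0,z_1,z_2,z_3)$ if
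$$z_{i-1}\ge u,\qquad z_{i+1}\ge v,\qquad h\text{ lies in the slab of }z_i .$$
If also $h>z_i$, the rule can *fire*, setting $z_i:=h$. Counters never leave their slabs, and enabled rules stay enabled.

A state is *closed* if no rule can fire. Firing never takes a state past a closed state that lies above it in the same slabs. Hence every maximal firing sequence from $z$ ends at the least such closed state, denoted $\mathrm{cl}(z)$. With the coordinatewise order,
$$z\le z'\le\mathrm{cl}(z)\quad\Longrightarrow\quad\mathrm{cl}(z')=\mathrm{cl}(z).\tag{1}$$

Our aim is to compute $Q$ closures in $\tilde O(m+Q)$ total time. There are too many quadruples of slabs to prepare each one separately. The point of the proof is that, when several counters interact, a single rule almost determines their slabs.

We name the counters $a,b,c,d$ in cyclic order, starting anywhere. Let $A,B,C$ be slabs of $a,b,c$. Let $f(x,y)$ be the largest head in $A$ among the rules of $a$ whose thresholds are met when $b=x$ and $d=y$, or $\min A$ if there is none. Define $g(x,y)$ in the same way for $c$ and $C$. Both functions are nondecreasing, and each is evaluated by a range query.

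Relative to $(A,C)$, a rule $(u,v,h)$ of $b$ with $h\in B$ is *usable* if $u\le\max A$ and $v\le\max C$. A usable rule *needs $a$* if $u>\min A$, and *needs $c$* if $v>\min C$. According to its needs, it is *free* or has *type* $a$, $c$ or $ac$.

**Lemma 3.** *Fix a set $S$ of rules of $b$ with heads in $B$, and a slab $A$. There is at most one slab $C$ for which $S$ contains a rule of type $c$ and no free rule. The same holds with $a$ and $c$ exchanged.*

**Proof.** Let $v^*=\min\{v:(u,v,h)\in S,\ u\le\min A\}$. The two conditions give $\min C<v^*\le\max C$. □

Let $F_i(z)$ be the closure of $z$ when counter $i$ is not allowed to fire.

**Lemma 4.** *Any $Q$ evaluations of $F_0,\dots,F_3$, requested one at a time, take $\tilde O(m+Q)$ total time.*

**Proof.** Consider $F_d(z)$, and let $A,B,C$ be the slabs of $z_a,z_b,z_c$. For $x\in B$, put
$$a(x)=\max\{z_a,f(x,z_d)\},\qquad c(x)=\max\{z_c,g(x,z_d)\}.$$
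A rule $(u,v,h)$ of $b$ with $h\in B$ *skips* $x$ if $u\le a(x)$, $v\le c(x)$ and $h>x$. Let $x^*\ge z_b$ be the least value that is not skipped. In the state $(a(x^*),x^*,c(x^*),z_d)$, none of $a,b,c$ can fire. It is the least state above $z$ in the same slabs with this property, so it equals $F_d(z)$.

*Reduction to dyadic intervals.* Binary search divides $[z_b,\max B]$ into at most three ranges, on each of which both maxima are attained by fixed terms. We treat these ranges separately. If the first maximum is attained by $z_a$, put $A'=\{z_a\}$ and redefine $a(x)=z_a$ throughout $B$. Otherwise put $A'=A$ and $a(x)=f(x,y)$, where $y$ is a parameter whose actual value is $z_d$. Define $C'$ and $c(x)$ likewise, and classify the rules relative to $(A',C')$.

All values below the largest head of a free rule are skipped, and that head can be tested directly. It remains to search $O(\log m)$ dyadic intervals $I\subseteq B$ that contain no head of a free rule.

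*Searching an interval.* Let $S(I)$ be the set of rules of $b$ with heads in $I$. Let $e(I)$ be the least value in $I$ not skipped by $S(I)$. It exists because $\max I$ is such a value. A rule with head above $I$ that skips $e(I)$ also skips all later values of $I$. Therefore either $e(I)$ is the least unskipped value of $I$, or there is none. One range query decides which.

Let $I'$ and $I''$ be the lower and upper halves of $I$. By the same argument, $e(I)=e(I'')$ if $S(I)$ skips all of $I'$, and $e(I)=e(I')$ otherwise. The first case is monotone in $y$. It holds exactly when $y\ge\theta(I)$, for some $\theta(I)\in\{0,\dots,m,\infty\}$.

Given these numbers, $e(I)$ is found by a descent of $O(\log m)$ steps. The number $\theta(I)$ is found by binary search on $y$: each trial computes $e(I')$ and asks whether $S(I'')$ skips it. We compute the numbers $\theta$ on demand and store them. Each costs $\tilde O(1)$, apart from the first computation of others.

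*Counting the stored numbers.* Although $\theta(I)$ depends on $A'$ and $C'$, only the following cases occur. Range queries tell them apart.

1. No rule of $S(I)$ is usable. Then $\theta(I)=\infty$, and nothing is stored.
2. All usable rules have type $a$. Then $A'=A$. Choose a usable rule $\rho$ with the largest second threshold $v_\rho$. Its first threshold determines $A$. The usable rules are exactly those with $u\in A\setminus\{\min A\}$ and $v\le v_\rho$, and their conditions on $c$ always hold. Thus $(I,\rho)$ determines $\theta(I)$ and serves as its key.
3. All usable rules have type $c$. This case is symmetric.
4. Some usable rule needs $a$ and some usable rule needs $c$. Then $A'=A$ and $C'=C$, and we use the key $(I,A,C)$. A rule of type $ac$ determines both slabs. If there is none, a rule of type $a$ determines $A$, and Lemma 3 then determines $C$.

There are at most $4|S(I)|$ keys for $I$, hence $O(m\log m)$ keys in total. □

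A *round* applies $F_0,F_1,F_2,F_3$ in this order. Write $z^t$ for the state obtained from $z^0$ after $t$ rounds. The next lemma shows that all long computations pass through a common small set of states.

**Lemma 5.** *For every system of size $m$, there is a set $\Lambda$ of at most $5m$ states with the following property. If $z^{30}$ is not closed, then $z^0\le\lambda\le z^{30}$ for some $\lambda\in\Lambda$.*

**Proof.** Fix a firing sequence that realizes the thirty rounds. None of its states is closed. We use three facts.

(i) A rule of counter $i$ enabled at $z^{t-1}$ has head at most $z_i^t$.

(ii) Every counter increases in every round after the first. Indeed, after $F_i$ only counter $i$ can fire, so the next operator raises it.

(iii) From $z^2$ onwards, every state $w$ satisfies $w_a\le f(w_b,w_d)$ and $w_c\le g(w_b,w_d)$. Indeed, each counter then equals the head of a rule that has fired.

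For $h\in B$, let $S_h$ be the set of rules of $b$ whose heads lie in $B$ and are at least $h$. Call $h$ a *marker* of $b$, relative to $(A,C)$, if $S_h$ has no free rule and $h$ is the head of a rule $\rho$ of $b$ satisfying one of these conditions:

- $\rho$ has type $ac$;
- $\rho$ has type $a$, and $S_h$ contains a rule of type $c$;
- $\rho$ has type $c$, and $S_h$ contains a rule of type $a$.

In each case $\rho$ determines $A$ and $C$, directly or through Lemma 3. The whole system thus has at most $3m$ tuples $(b,h,A,C)$ in which $h$ is a marker.

From now on, markers are taken relative to the slabs of $z^0$. Counter $b$ *passes* $h$ in round $t$ if $z_b^{t-1}<h\le z_b^t$.

*Case 1: some counter $b$ passes markers in rounds $r$ and $t$, with $r\ge3$ and $r+2\le t\le29$.*

Let $w$ be the state just after $F_d$ in round $r+1$. There are consecutive markers $h,h'$ with
$$z_b^{r-1}<h\le w_b<h'\le z_b^t .$$
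Let $D$ be the least $y$ such that, for every $x\in[h,h')$, some rule of $b$ has its head in $B$ above $x$, and thresholds $u\le f(x,y)$ and $v\le g(x,y)$.

For each such $x$, counter $b$ jumps from a value at most $x$ to a value above $x$ during rounds $r,\dots,t$. By (iii), the rule making this jump meets the requirement with $y=z_d^t$. Hence $D$ exists and $D\le z_d^t$. At $w$, none of $a,b,c$ can fire, so the requirement fails for $x=w_b$ and $y=w_d$. Hence $D>w_d$.

In the order $a,b,c,d$, put
$$\lambda=\bigl(f(h,D),\;h,\;g(h,D),\;D\bigr).$$
Then $\lambda\ge z^{r-1}$ by (iii), and $\lambda\le z^{t+1}$ by (i). The tuple $(b,h,A,C)$ determines $h'$, $D$ and $\lambda$. This case contributes at most $3m$ states to $\Lambda$.

*Case 2: no counter does so.*

Among rounds $3,\dots,29$, each counter passes markers in at most two rounds, which are consecutive. Removing these rounds leaves at least 19 rounds in at most five runs. So there are four rounds $t-3,\dots,t$ in which no counter passes a marker.

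By (i), the heads of all free rules are reached in the first round. In our four rounds, therefore, a counter $b$ fires no rule of type $ac$, since its head would be a marker. Nor does it fire rules of both types $a$ and $c$, since the smaller head would be a marker. Consequently all rules fired by counter $i$ in these rounds need one and the same neighbour $\pi(i)$, and only that neighbour.

Suppose that $\pi(i)=j$ and $\pi(j)=i$. After $F_k$ in round $t-3$, where $k\notin\{i,j\}$, neither $i$ nor $j$ can fire. By (ii), one of them fires again by round $t-2$. The first to do so uses a rule that needs only the other counter, which has not changed. That rule could already fire, a contradiction. It follows that $\pi$ is a rotation of the four counters. By symmetry, assume that $\pi(i)=i-1$.

Take a rule $(u,v,h)$ fired by counter 0 in round $t$, and put $\lambda_0=h$ and $\lambda_3=u$. For $i=3$ and then $i=2$, let $\lambda_{i-1}$ be the least first threshold among the rules of counter $i$ such that

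- the head is at least $\lambda_i$ and lies in the slab of $\lambda_i$, and
- the second threshold is at most the minimum of the slab of $\lambda_{i+1}$.

We claim, successively, that
$$z_0^{t-1}<\lambda_0\le z_0^t,\qquad z_3^{t-2}<\lambda_3\le z_3^t,\qquad z_2^{t-3}<\lambda_2\le z_2^t,\qquad z_1^{t-4}<\lambda_1\le z_1^t .$$
The first claim is immediate. Suppose that $z_i^r<\lambda_i\le z_i^t$ is known. Counter $i$ reaches or exceeds $\lambda_i$ during the four rounds, by a rule needing only counter $i-1$. For $i=0$ this is the chosen rule, and otherwise it takes part in the minimum above. So $\lambda_{i-1}$ exists and is at most $z_{i-1}^t$. If $\lambda_{i-1}\le z_{i-1}^{r-1}$, the rule defining $\lambda_{i-1}$ is enabled at $z^{r-1}$. Then (i) gives $z_i^r\ge\lambda_i$, a contradiction. This proves the claims.

Thus $z^{t-4}\le\lambda\le z^t$. The state $\lambda$ is determined by one rule and the direction of the rotation. This case contributes at most $2m$ states. □

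**Theorem 3.** *In a system of size $m$, any $Q$ closures, requested one at a time, can be computed deterministically in $\tilde O(m+Q)$ total time.*

**Proof.** Keep a collection of boxes $[w,\mathrm{cl}(w)]$, stored as points in dimension eight. Given $z=z^0$, apply rounds until the current state is closed or lies in a stored box. In the latter event, (1) shows that the upper corner of that box is $\mathrm{cl}(z)$. If at least 31 rounds were applied, store $[z,\mathrm{cl}(z)]$.

Suppose that $r$ rounds were applied. For $0\le j<\lfloor r/31\rfloor$, Lemma 5 gives $\lambda^j\in\Lambda$ with
$$z^{31j}\le\lambda^j\le z^{31j+30}.$$
These states are distinct, since every round changes the current state.

None of them lies in a previously stored box $[w,\mathrm{cl}(w)]$. Otherwise (1) would give $\mathrm{cl}(w)=\mathrm{cl}(\lambda^j)=\mathrm{cl}(z)$. The state $z^{31j+30}$ would then lie in that box, and the computation would have stopped. On the other hand, all the $\lambda^j$ lie in the newly stored box.

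Each element of $\Lambda$ is therefore counted at most once over all requests. There are at most $31(5m+Q)$ rounds and $5m$ stored boxes. Lemma 4 completes the proof. □

The set $\Lambda$ serves only in the analysis and is never constructed.

## 5. PPC: An algorithm for partial pattern checking

### 5.1. Existing algorithms

BMCE [2] takes $O(n^2)$ time. Zones are the maximal common connected sets of two interval graphs, which were studied by Habib, Paul and Raffinot [9]. Coulon and Raffinot [4] compute them from the intervals in $O(n\log^2n)$ time. These algorithms are static, and we know of no earlier checker for which both operations take sublinear time. The closest dynamic result on packing that we know is a square-root data structure of Dallant and Iacono [6] for dropping rectangles onto a skyline. It does not involve guillotine cuts.

Several of our tools are classical. Periodic rebuilding is used as in Chan [3], and simultaneous scans as in Even and Shiloach [7]. The descent in Lemma 4 is in the style of Overmars and van Leeuwen [11].

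### 5.2. A new algorithm

Fix $U$ and divide the operations into *phases* of $U$ updates. We describe the objects associated with abscissae. Those associated with ordinates are symmetric.

*Preparing a phase.* Let $P_0$ be the pattern at the start of the phase. Sort the distinct abscissae of its vertical edges and call them *old*. A *static slab* is a set of old abscissae whose ranks form a dyadic interval, truncated if necessary. An item of $P_0$ is *local* to a static slab $X$ if the abscissa of one of its vertical edges belongs to $X$.

Extend each such edge to the maximal vertical segment, possibly unbounded, that meets no local item of $X$. These are the *segments of $X$*. There are at most $2n$ of them per level, and range queries find them all in $\tilde O(n)$ time. We also keep the current items in a range tree, to which the candidate is added during a test.

*Preparing a test.* Given $k$, *mark* $\pm\infty$ and the abscissae of the vertical edges of $k$ and of all items inserted or deleted in this phase. Partition the old and marked abscissae into $O(U\log n)$ *cells*. Each cell is either one marked value, or a static slab $X$ whose convex hull $\overline X$ contains no marked value. For a static cell $X$, we have:

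> (∗) All local items of $X$ are still present. The horizontal projection of any other item of $P\cup\{k\}$ either contains $\overline X$ or is disjoint from it.

*Moves.* The test maintains a window $W=(x_1,x_2)\times(y_1,y_2)$, initially the whole plane. A static cell $X$ is *clear* if no item covering all of $\overline X$ has a vertical projection meeting $(y_1,y_2)$. A clear cell stays clear as the window shrinks.

A *move* of the left side replaces $x_1$ by an abscissa $x\in(x_1,\alpha_k]$ such that either

- $x$ is marked, and $\{x\}\times(y_1,y_2)$ meets no item; or
- $x$ lies in a clear static cell, and a segment of that cell contains $\{x\}\times(y_1,y_2)$.

Moves of the other sides are defined symmetrically. At most two range queries find a move into a given cell, if there is one. We call this a *probe*.

**Lemma 6.** *Every maximal sequence of moves ends with $W$ equal to the bounding box of the zone of $k$ in $P\cup\{k\}$. The items meeting $W$ are then exactly those of this zone.*

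**Proof.** By (∗), every move cuts $W$ along a line that meets no item. Each item therefore remains inside $W$ or disjoint from it, and the zone of $k$ remains inside.

Suppose that the horizontal projection of the items inside $W$ is not $(x_1,x_2)$. One of its components has an endpoint $x$ strictly between $x_1$ and $x_2$. The line $\{x\}\times(y_1,y_2)$ meets no item, and it contains a vertical edge of an item $j$ inside $W$. If $x$ is marked, it gives a move of the left or right side. Otherwise $j$ is local to the cell of $x$. That cell is clear, and its segment through the edge of $j$ contains the line. Again there is a move.

The same holds vertically. When no move remains, the items inside $W$ form a block with bounding box $W$. This block contains the zone of $k$, and so equals it. □

*Moves as rules.* Associate counters $0,1,2,3$ with the left, bottom, right and top sides. The value of a counter is the number of old coordinates on or outside its side. Choose for each side either a level or the status *idle*.

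An idle side has a single slab and no rules. Any other side has the static slabs of its level, together with $\{0\}$, and one rule for each of their segments. The position of the segment gives the head, and its endpoints give the thresholds for the two neighbouring sides. An infinite endpoint gives threshold 0.

This defines $O(\log^4n)$ systems of size $O(n)$, which are fixed throughout the phase. Call a side *active* if it lies in a clear static cell. Give each active side the level of its cell, and make the other sides idle. In the resulting system, firings are exactly the moves that keep a side in its cell.

Algorithm PPC tests $k$ as follows.

1. Form the cells, and let $W$ be the whole plane.
2. Replace $W$ by its closure in the system determined by the active sides. If a further side has become active, repeat this step.
3. For each side, list the cells after its own, inwards up to and including the corresponding edge of $k$. Probe the four lists in turn, one cell at a time. At the first successful probe, make the move and return to Step 2.
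4. When all four lists are exhausted, accept if $W$ is the rectangle $k$, and reject otherwise.

**Theorem 4.** *For every integer $1\le U\le n$, PPC is a deterministic checker with set-up time $\tilde O(n)$ and amortized times*
$$T_{\rm up}=\tilde O(n/U),\qquad T_{\rm test}=\tilde O(U).$$
*It can be made a merging checker within the same bounds.*

**Proof.** *Correctness.* At Step 4 no move remains. Since $P$ is guillotine, any block with at least two items contains $k$. Lemmas 1 and 6 show that the answer is correct.

*Running time.* The lists of Step 3 are traversed in place. If the successful probe is the $j$th of its list, at most $4j$ probes were made, and that side advances by $j$ cells. Sides never retreat. Including the last, unsuccessful scan, a test thus makes $O(U\log n)$ probes.

Between two scans the set of active sides only grows, so Step 2 requests at most five closures. A test therefore requests $O(U\log n)$ closures. By Theorem 3, applied to each system, a phase with $r$ tests takes $\tilde O(n+rU)$ time. Summing over the phases gives the stated bounds.

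*Records prepared in each phase.* Let $X$ be a static slab, and let $\tau$ be the ordinate of the top of one of its local items. Consider the records that cover $\overline X$ and consist of local items whose projections meet $\overline X$ and whose tops are at least $\tau$. If any exist, store one, $R(X,\tau)$, whose highest bottom edge is as low as possible.

These records are built level by level. None exists when $X$ is a single abscissa. Otherwise $\overline X$ consists of the hulls of two smaller static slabs and the open gap between them. Any cover of the gap includes one item that covers all of it. Any cover of a smaller hull either includes one item that covers all of it, or covers it with items local to that smaller slab. The best choice for each of the three parts is thus found by a range query or among the stored records, and two merges join the choices. This takes $\tilde O(n)$ time per phase.

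*Records formed at a rejection.* Let $Z$ be the zone of $k$. Mark $x_1$ and $x_2$ as well, and form the cells again. Between $x_1$ and $x_2$, each gap between consecutive cells and each interior marked value is covered by one item of $Z$. A range query finds such an item.

By (∗), the hull of each static cell $X$ between $x_1$ and $x_2$ is covered either by one item of $Z$, or by local items in $Z$. In the second case use $R(X,\tau)$, where $\tau$ is the least local top above $y_1$. By optimality, its bottom edges lie below $y_2$. Its items are present and meet $W$, so they belong to $Z$.

Merging these $O(U\log n)$ pieces from left to right gives a horizontal record with interval $(x_1,x_2)$. A vertical record with interval $(y_1,y_2)$ is obtained likewise. Their union has at least two items. Otherwise its only item would fill $W$ and hence be $k$, and the test would have accepted. □

### 5.3. Extension to non-guillotine patterns

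A heuristic may pass through infeasible patterns and need to locate their non-guillotine zones. The square-root bound extends to this situation.

**Corollary 1.** *Let a pattern with at most $n$ items undergo arbitrary insertions and deletions that keep its items disjoint. With $\tilde O(n^{3/2})$ set-up time and $\tilde O(\sqrt n)$ amortized time per operation, one can maintain whether it is guillotine and report the bounding box of the zone of any given item.*

**Proof.** Take $U=\lceil\sqrt n\,\rceil$. Neither Lemma 6 nor the time analysis assumes that $P$ is guillotine. One copy of the structure, holding all items, therefore reports the zone of an item by deleting it, testing it and reinserting it.

A second copy holds a guillotine subpattern, initially empty, and the other items wait in a list. New items join the list, and a deleted item is removed from wherever it is held. Initially and after each update, transfer waiting items to the subpattern until a test fails or the list is empty. A subpattern of a guillotine pattern is guillotine, so the whole pattern is guillotine exactly when the list ends up empty. Each item is transferred at most once, and each update causes at most one failed test. □

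## 6. Conclusion

For checkers that justify rejections by merging intervals, the cost of checking partial guillotine patterns is determined up to polylogarithmic factors. The product of the amortized update and test costs must be at least of order $n$, and every point of this trade-off is attained. The quadratic cost of running BMCE at each node of a search can thus be lowered to about $\sqrt n$, and no further by merging alone.

The algorithm has not been implemented, and its logarithmic factors would have to be reduced for practical use. We have not determined the best exponent for unrestricted algorithms. Two other cases remain open: sequences without deletions, to which our lower bound does not apply, and three-dimensional patterns, for which the argument of Section 4 would have to handle six counters.
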